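\documentclass[a4paper,11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs,xspace,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\decprob}[3]{\begin{center}\begin{minipage}{0.9\linewidth}
\textsc{#1}\\ \textbf{Input:} #2\\ \textbf{Question:} #3
\end{minipage}\end{center}}
\newcommand{\scd}{\textsc{Set Cover with Demands}\xspace}
\newcommand{\scb}{\textsc{Set Cover with Capacities}\xspace}
\newcommand{\C}{\mathcal C}\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}\newcommand{\G}{\mathcal G}
\newcommand{\R}{\mathcal R}\newcommand{\Sol}{\mathcal S}
\newcommand{\K}{\mathsf K}\newcommand{\B}{\mathsf B}
\newcommand{\Oh}{\mathcal O}

\title{Finding Multi-Demand Set Covers under Monotone Restrictions on Missing
Elements is Either Fixed-Parameter Tractable or W[1]-Hard}
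\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \scd, $k$ sets have to cover every element a prescribed number of times. We
classify the parameterized complexity of this problem on every class of set
systems that is closed under deleting sets, deleting elements, and enlarging
sets. It is fixed-parameter tractable in $k$ if two explicit patterns of missing
elements are excluded, and W[1]-hard otherwise. We also determine the boundary
when sets have prices and, assuming
$\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$, the boundaries for polynomial
kernels with and without prices. On each tractable class, with or without prices,
the budget can be dropped from the parameter: if no demand exceeds
$(1-\varepsilon)k$, then time $2^{\mathrm{poly}(1/\varepsilon)}$ times a
polynomial suffices for all $k$. We apply the results to domination with quotas
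and to bribery in group identification.
\end{abstract}

\noindent This paper is about the following covering problem.
\decprob{Set Cover with Demands}{A family $\F$ of $m$ subsets of an $n$-element
universe $U$, a demand $d_i\in\mathbb N$ for each $i\in U$, and a budget
$k\in\mathbb N$.}{Can one select $k$ members of $\F$ so that every $i\in U$ lies
in at least $d_i$ of them?}
Different members of $\F$ may have the same contents, and $N$ denotes the input
length. The \emph{load} that a subfamily puts on an element is the number of its
members containing that element. Passing to the complements of all sets and
putting $c_i=k-d_i$ gives an equivalent problem, with which we work throughout.
\decprob{Set Cover with Capacities}{A family $\F$ of $m$ subsets of an
$n$-element universe $U$, a capacity $c_i\in\mathbb N$ for each $i\in U$, and a
budget $k\in\mathbb N$.}{Can one select $k$ members of $\F$ that put load at most
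$c_i$ on every $i\in U$?}

Boehmer, Bredereck, Knop, and Luo~\cite{BBKL} showed that small covers are easy
to find if every set misses few elements and every element is missed by few sets.
We ask which assumptions of this kind lead to tractability, and whether the cover
has to be small.

A \emph{subsystem} of a set system arises by deleting sets, deleting elements,
and removing elements from individual sets. A system \emph{contains} its
subsystems, up to renaming. A class $\C$ of systems is \emph{monotone} if it is
closed under containment. Bounds on set sizes, on element frequencies, or on the
degeneracy of the incidence graph all define monotone classes. Our answers
involve the following systems, for $t\ge2$.
\begin{itemize}
\item $\K_t$ has $t$ sets and, for each pair of them, one element lying in
exactly these two sets.
\item $\B^0_t$ has sets $A_1,\dots,A_t,B_1,\dots,B_t$ and, for all $a,b\in[t]$,
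one element $e_{ab}$ lying exactly in $A_a$ and $B_b$.
\item $\B^1_t$ is $\B^0_t$ with one more element, a \emph{hub}, lying in all sets
$A_a$.
\item $\B^2_t$ is $\B^1_t$ with a second hub, lying in all sets $B_b$.
\end{itemize}
We say that $\C$ \emph{omits} $\K$ if $\K_t\notin\C$ for some $t$, and likewise
for $\B^0,\B^1,\B^2$. Since $\K_{2t}$ contains $\B^0_t$, a monotone class that
omits $\B^0$ omits all four. The table shows what a monotone class has to omit for
each property of \scb. Every condition is sufficient. It is also necessary unless
$\mathrm{FPT}=\mathrm{W[1]}$ (first column) or
$\mathrm{NP}\subseteq\mathrm{coNP/poly}$ (second column).
\begin{center}
\begin{tabular}{lcc}
\toprule
 & fixed-parameter tractable in $k$ & polynomial kernel in $k$\\
\midrule
without prices & $\K$ and $\B^2$ & $\K$ and $\B^1$\\
with prices & $\K$ and $\B^1$ & $\B^0$\\
\bottomrule
\end{tabular}
\end{center}
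Thus prices cost exactly one hub, and so does asking for a polynomial kernel. The
conditions are really different: the class of subsystems of the systems $\B^j_t$,
$t\ge2$, omits $\K$, and for $j\le1$ it omits $\B^{j+1}$. The first column remains
valid when $k$ is replaced by the smaller parameter
\[
\rho=\lceil k/c\rceil,\qquad c=\text{the smallest positive capacity}
\]
(with $\rho=1$ if no capacity is positive). The hardness results use capacities
that depend on the instance, so we do not classify the special case of unit
capacities.

Several tractable classes were known. For bounded set size, tractability in $k$
follows from Marx's algorithm for matroid parity~\cite{Marx}, and Chatterjee et
al.~\cite{CGSSU} allow lower quotas as well. Nowhere dense incidence graphs are
handled by first-order model checking~\cite{GKS}. All these classes omit $\B^0$
and so satisfy even the strongest condition in the table. For sets of size $s$ and
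a uniform capacity $c\ge2$, Gabizon, Lokshtanov, and Pilipczuk~\cite{GLP} achieve
time $2^{\Oh((sk/c)\log c)}N^{\Oh(1)}$. Gutin, Wahlstr\"om, and Zehavi~\cite{GWZ}
prove this case fixed-parameter tractable in $sk/c$ alone. On their own classes,
the algorithms of~\cite{BBKL,GLP} can be much faster than ours. We know of no
earlier classification over all monotone classes.

We begin with two lemmas. Fix $t\ge2$ and put $u=\binom t2$. In a system not
containing $\K_t$, \emph{any $t$ sets have fewer than $u$ common elements}, since
otherwise each pair of them could be assigned its own element. A
\emph{sunflower} is a family whose pairwise intersections all equal one set $T$,
its \emph{core}. The \emph{petal} of a member $G$ is $G\setminus T$, which may be
empty.

Sunflowers are a standard tool for packing small sets~\cite{DM}, but we need them
for sets of any size. Fox, Pach, and Suk~\cite{FPS} study them under a related,
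induced exclusion, with bounds that depend on the set size. The first step below
is the usual passage to a spread family, as in~\cite{ALWZ}.

\begin{lemma}\label{lem:sun}
For $L\ge t$, put $R=L^{t-1}$ and $g(L)=2R(4R^2)^u=L^{\Oh(t^3)}$. Among any $g(L)$
sets of a system not containing $\K_t$, one can find in polynomial time a
sunflower with $L$ members and a core of size less than $u$.
\end{lemma}
\begin{proof}
Let $\gamma=1/(4R^2)$, let $\G$ be the given sets, and let $T=\emptyset$. While
some element outside $T$ lies in more than $\gamma|\G|$ members of $\G$, add it to
$T$ and discard the members not containing it. During the first $u$ rounds, at
least $2R\ge t$ sets remain, and all of them contain $T$. Hence the process stops
with $|T|<u$ and $M:=|\G|\ge2R$.

For each pair $F,G\in\G$ with $F\cap G\ne T$, fix an element
$w(F,G)\in(F\cap G)\setminus T$. Call a triple of sets \emph{bad} if one of them
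contains the element fixed for the other two. There are at most $\gamma M^3/2$ bad
triples. Keep each set independently with probability $2R/M$. In expectation, the
number of kept sets minus the number of kept bad triples is at least
$2R-4\gamma R^3=R$. Using conditional expectations, and then deleting one set from
each bad triple, we find $R$ sets without a bad triple.

Join two of these sets if an element was fixed for them. Different edges have
different elements, so a clique on $t$ vertices would give $\K_t$. As
$R\ge\binom{t+L-2}{t-1}$, the constructive Ramsey bound of Erd\H os and
Szekeres~\cite{ES} yields $L$ pairwise non-adjacent sets. They form a sunflower
with core $T$.
\end{proof}

\begin{lemma}\label{lem:select}
Let $L=(8k^2)^{t+1}$. Let $\G_1,\dots,\G_k$ be sunflowers with $L$ members each
and cores $T_1,\dots,T_k$ of size less than $u$, where $T_i=T_j$ implies
$\G_i=\G_j$. Assume that
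\begin{enumerate}
\item[(i)] the system does not contain $\B^2_t$ and all cores are nonempty, or
\item[(ii)] the system does not contain $\B^1_t$.
\end{enumerate}
Then there are distinct sets $G_j\in\G_j$, $j\in[k]$, whose petals are disjoint
from each other and from all cores.
\end{lemma}
\begin{proof}
Suppose that $T_i\ne T_j$. Consider the bipartite graph on $\G_i$ and $\G_j$ whose
edges are the pairs with intersecting petals. We claim that it has no complete
bipartite subgraph with $t+1$ vertices on each side.

Sunflowers with different cores share at most one member. Such a subgraph would
therefore give $2t$ distinct sets $A_1,\dots,A_t\in\G_i$ and
$B_1,\dots,B_t\in\G_j$, with an element $e_{ab}$ in the petals of $A_a$ and $B_b$
for all $a,b$. These elements are distinct, because the petals of one sunflower
are disjoint, and they lie in neither core. At least one core is nonempty and
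supplies a hub, which gives $\B^1_t$. If both are nonempty then, being different,
they supply two distinct hubs, which gives $\B^2_t$. This proves the claim. By the
K\H ov\'ari--S\'os--Tur\'an theorem~\cite{KST}, the graph has at most
$2L^{2-1/(t+1)}+tL$ edges.

Now draw the sets $G_j\in\G_j$ uniformly and independently, and fix $i\ne j$. We
have $G_i=G_j$ with probability at most $1/L$. The petal of $G_i$ meets $T_j$ with
probability at most $u/L$. The sets differ but their petals meet with probability
at most $1/(4k^2)+t/L$; this event is impossible if $T_i=T_j$. Since
$1+u+t\le8^t$, these probabilities sum to at most $3/(8k^2)$. A union bound over
the ordered pairs $(i,j)$ finishes the proof.
\end{proof}

To \emph{clean} an instance is to delete all elements of capacity zero together
with the sets containing them. This preserves the solutions and yields a
subsystem.

\begin{theorem}\label{th:fpt}
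On systems containing neither $\K_t$ nor $\B^2_t$, \scb is solvable in
$(2k)^{\Oh(t^4k)}N^{\Oh(1)}$ time. On every monotone class that does not omit both
$\K$ and $\B^2$, it is W[1]-hard with respect to $k$.
\end{theorem}
\begin{proof}
Number the sets and run Algorithm~\ref{alg}. Like the algorithm of~\cite{BBKL}, it
branches over a small family $\R$ that some solution has to meet. The difference
is that our exchange argument replaces the entire solution at once.

\begin{algorithm}[tb]
\caption{Search$(\F,(c_i)_{i\in U},k)$}\label{alg}
\begin{algorithmic}[1]
\If{$k=0$} accept \EndIf
\State Clean the instance, and let $\R=\F$ and $L=(8k^2)^{t+1}$
\While{$|\R|\ge g(L+1)$}
  \State Find a sunflower with $L+1$ members in $\R$ by Lemma~\ref{lem:sun}
  \If{its core is empty} accept \EndIf \label{line:empty}
  \State Remove its highest-numbered member from $\R$ (but not from $\F$)
\EndWhile
\For{$F\in\R$}
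  \State Call Search on $\F\setminus\{F\}$, with $k$ and all $c_i$, $i\in F$,
  lowered by one
\EndFor
\State Accept if one of the calls accepts, and reject otherwise
\end{algorithmic}
\end{algorithm}

After cleaning, all capacities are positive. Line~\ref{line:empty} is therefore
correct, as it has found at least $k$ disjoint sets. Suppose that this line never
accepts and that a solution exists. Choose a solution $\Sol=\{F_1,\dots,F_k\}$
that minimizes the sum of the numbers of its sets. It suffices to show that $\Sol$
meets the final family $\R$.

Assume that it does not. The removal of $F_j$ from $\R$ provides a sunflower
$\G_j$ of $L$ sets, all numbered lower than $F_j$, with a nonempty core
$T_j\subseteq F_j$. If several of the $F_j$ have the same core, use the sunflower
of the lowest-numbered one for all of them. Take $G_1,\dots,G_k$ from
Lemma~\ref{lem:select}(i). An element of $T_1\cup\dots\cup T_k$ lies in $G_j$ only
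if it lies in $T_j\subseteq F_j$, so its load does not increase. Every other
element lies in at most one $G_j$. Hence $\{G_1,\dots,G_k\}$ is a solution with a
smaller sum of numbers, a contradiction. The search tree has depth at most $k$ and
branching factor less than $g(L+1)=(2k)^{\Oh(t^4)}$.

For hardness, define the \emph{conflict instance} of a graph. It has a set for
each vertex and, for each edge, an element of capacity one lying in the two sets
of its endpoints. Its solutions are the independent sets of size $k$. Its system
is contained in $\K_t$ for large $t$, and in $\B^0_t$ if the graph is bipartite.
Thus, if $\C$ does not omit $\K$, we have a reduction from \textsc{Independent
Set}.

Now assume that $\C$ does not omit $\B^2$. By Lin's theorem~\cite{Lin}, it is
W[1]-hard with respect to $q$ to decide whether a bipartite graph has a complete
bipartite subgraph with $q$ vertices on each side. Take the conflict instance of
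the bipartite complement, add a hub of capacity $q$ to each side, and set $k=2q$.
The solutions are exactly the required subgraphs.
\end{proof}

Taking complements gives the statement for demands. All later results on \scb
translate in the same way.

\begin{corollary}
Consider a class of set systems closed under renaming, deleting sets, deleting
elements, and adding elements of the universe to sets. On this class, \scd is
fixed-parameter tractable in $k$ if the class of complemented systems omits $\K$
and $\B^2$, and W[1]-hard otherwise.
\end{corollary}

\subsection*{Adding Prices}

In the priced problem, each set has a price in $\mathbb N$, and the $k$ selected
sets may cost at most a given amount $P$ in total.

\begin{theorem}\label{th:price}
On systems containing neither $\K_t$ nor $\B^1_t$, \scb with prices is solvable in
$(2k)^{\Oh(t^4k)}N^{\Oh(1)}$ time. On every monotone class that does not omit both
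$\K$ and $\B^1$, it is W[1]-hard with respect to $k$.
\end{theorem}
\begin{proof}
Number the sets by nondecreasing price and delete line~\ref{line:empty} from
Algorithm~\ref{alg}. When branching on $F$, subtract its price from $P$, and
reject if $P$ becomes negative. The exchange argument goes through with part~(ii)
of Lemma~\ref{lem:select}, which allows empty cores. As $G_j$ has a lower number
than $F_j$, the exchange does not increase the total price.

For hardness, only the case of $\B^1$ is new. In the reduction from Lin's theorem,
delete the hub of one side. Give the sets of that side price one and all other
sets price zero, and put $P=q$.
\end{proof}

\subsection*{Adding Multiplicities and Lower Quotas}

Allowing a set to be selected repeatedly does not move the boundaries for the
parameter $k$.

\begin{corollary}
With multiplicities, \scb is fixed-parameter tractable in $k$ on the monotone
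classes that omit $\K$ and $\B^2$, and W[1]-hard on all other monotone classes.
With multiplicities and prices, the same holds for $\K$ and $\B^1$.
\end{corollary}
\begin{proof}
Replace each set by $k$ copies. If the new system contains $\K_{2kt}$ or
$\B^j_{2kt}$, then we can choose within it a $\K_t$ or $\B^j_t$ whose sets are
copies of distinct originals. So Theorems~\ref{th:fpt} and~\ref{th:price} apply
with $2kt$ in place of $t$. In the hardness proofs, give each set a private
element of capacity one. The resulting system is still contained in a larger
pattern of the same kind.
\end{proof}

Next, let each element also have a \emph{lower quota}, which its load has to
reach. The first case in the proof below is the familiar branching rule for
domination in biclique-free graphs; see~\cite{PRS}.

\begin{corollary}\label{cor:quota}
With lower quotas, and with or without prices, \scb is solvable in
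$(2k)^{\Oh(k)}N^{\Oh(1)}$ time on each monotone class that omits $\K$ and $\B^1$.
It is W[1]-hard on all other monotone classes.
\end{corollary}
\begin{proof}
We adapt the algorithm of Theorem~\ref{th:price}. Quotas are lowered together with
capacities, and $D$ is the set of elements whose quota is still positive. We
reject if an element of $D$ has capacity zero, or if $k=0$ and $D\neq\emptyset$.

If $|D|>u(kt)^t$, let $\R$ consist of the sets containing at least $|D|/k$
elements of $D$. Every solution meets $\R$, and $|\R|<kt$. Indeed, the loads
$x_i$ of $kt$ such sets would satisfy
\[
|D|\le\sum_{i\in D}(x_i-t+1)\le\sum_{i\in D}\binom{x_i}t\le u\binom{kt}t .
\]
If $|D|\le u(kt)^t$, run the while-loop with threshold $g(L+1+|D|)$. In each
iteration, find a sunflower with $L+1+|D|$ members and use $L+1$ members whose
petals avoid $D$. Then $F_j\cap D=T_j\cap D=G_j\cap D$, so the exchange preserves
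all loads on $D$.

For hardness in the case of $\B^1$, use the reduction from Lin's theorem with a
single hub whose lower quota and capacity are both $q$.
\end{proof}

\textsc{Dominating Set with Quotas} is the special case in which the sets are the
closed neighborhoods of a graph and at most $k$ of them are selected. Chatterjee et
al.~\cite{CGSSU} prove it fixed-parameter tractable on nowhere dense classes.
Excluding one subgraph is enough.

\begin{corollary}
For every fixed $r$, \textsc{Dominating Set with Quotas} is solvable in
$(2k)^{\Oh(k)}N^{\Oh(1)}$ time on graphs that do not have the $1$-subdivision of
$K_{r,r}$ as a subgraph.
\end{corollary}
\begin{proof}
Let $t=2r^2+1$, and suppose that the closed neighborhoods contain $\B^0_t$. At
most $2t$ of the $t^2$ vertices $e_{ab}$ are centers of the $2t$ neighborhoods
involved. A random choice of $r$ indices $a$ and $r$ indices $b$ includes at most
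$2r^2/t<1$ such vertices in expectation. A choice that includes none gives the
excluded subgraph. So these systems omit $\B^0$, and we apply
Corollary~\ref{cor:quota} to each solution size up to $k$.
\end{proof}

\section*{Dropping the Budget}

We now let $k$ be arbitrary and use the parameter $\rho$. If no demand exceeds
$(1-\varepsilon)k$, then $\rho\le\lceil1/\varepsilon\rceil$. The hypothesis of the
next theorem unifies the two assumptions of~\cite{BBKL}. In terms of demands, it
says that any $\tau$ sets together cover all but $\sigma$ elements. Large sets are
the case $\tau=1$, and ubiquitous elements satisfy it once $\tau$ exceeds the
number of sets that miss an element. Separating heavily from lightly loaded
elements is an idea from~\cite{GLP}.

\begin{theorem}\label{th:rho}
Let $\sigma,\tau\ge1$ be integers. Assume that any $\tau$ sets have at most
$\sigma$ common elements and that all capacities are at least $\tau$. Then \scb
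with prices is solvable in $2^{\Oh(h^4\log h)}N^{\Oh(1)}$ time, where
$h=\sigma(11\rho)^\tau$.
\end{theorem}
\begin{proof}
We compute a cheapest selection that respects the capacities. This is trivial if
$k\le c$, so assume that $\tau\le c<k\le\rho c$. Note that $\sigma\le h$ and
$\rho\tau\le h$. The load of a vector $x\in[0,1]^\F$ on an element $i$ is
$\sum_{F\ni i}x_F$. We use the following fact three times.
\begin{quote}
$(\ast)$\quad If $\lambda\ge\tau$ and $\sum_Fx_F\le4\rho\lambda$, then at most $h$
elements have load at least $\lambda$.
\end{quote}
To prove it, give an ordered $\tau$-tuple of distinct sets the product of their
$x$-values as its weight. The total weight is at most $(4\rho\lambda)^\tau$. For
an element of load at least $\lambda$, the tuples of sets containing it have weight
at least
\[
\lambda(\lambda-1)\cdots(\lambda-\tau+1)\ge\tau!\,(\lambda/\tau)^\tau
\ge(\lambda/e)^\tau .
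\]
Each tuple is counted for at most $\sigma$ elements. So there are at most
$\sigma(4e\rho)^\tau\le h$ such elements.

\smallskip\noindent\emph{Step 1: Bounding $k$.}
Let $\Gamma=(h+1)(2h+3)^{h+1}+h+1$, and suppose that $c\ge2\Gamma$. Solve the
linear relaxation, which minimizes the price over all $x\in[0,1]^\F$ that have sum
$k$ and respect the capacities. If it is infeasible, reject. Otherwise let $x^*$
be an optimal vertex, and let $H$ be the set of elements of load more than $c/2$.
By $(\ast)$, $|H|\le h$. The constraints of the other elements are not tight, so
$x^*$ remains an optimal vertex when we drop them. With slack variables, this
reduced program has at most $h+1$ equations. In particular, $x^*$ has at most
$h+1$ fractional coordinates.

We use the proximity theorem of Eisenbrand and Weismantel~\cite{EW}. It concerns
feasible integer programs with bounded variables and $M$ equations whose
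coefficients are integers of absolute value at most $\Delta$. It states that every
optimal vertex of the relaxation is within $\ell_1$-distance $M(2M\Delta+1)^M$ of
an optimal integer solution. So if the reduced program has an integer solution,
then an optimal one differs from $\lfloor x^*\rfloor$ in at most $\Gamma$
coordinates.

Dynamic programming over the sets finds the cheapest integer solution $z$ of the
reduced program with at most $\Gamma$ such differences. A state records the number
of changed coordinates, the change in cardinality, and the changes of the loads on
$H$. There are at most $(2\Gamma+1)^{h+2}=2^{\Oh(h^2\log h)}$ states. If no $z$
exists, reject. Otherwise, $z$ puts load at most $c/2+\Gamma\le c$ on every
element outside $H$, so it is optimal for the original instance. From now on we
may assume that $k<2\rho\Gamma=2^{\Oh(h\log h)}$.

\smallskip\noindent\emph{Step 2: Bounding $m$ and $n$.}
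Suppose that $m\ge2k(2h)^{\sigma+1}$. Run the process from the first paragraph of
the proof of Lemma~\ref{lem:sun} on $\F$ with $\gamma=1/(2h)$. It stops after at
most $\sigma$ rounds, since otherwise $2k\ge\tau$ sets would have $\sigma+1$
common elements. We obtain a family $\G$ of at least $4hk$ sets containing some
$T$, such that each element outside $T$ lies in at most $|\G|/(2h)$ of them.

Delete a most expensive $F\in\G$. To see that this is safe, let $\Sol$ be a
solution containing $F$. By $(\ast)$, at most $h$ elements are filled to capacity
by $\Sol\setminus\{F\}$. None of them lies in $T$, as $T\subseteq F$. Hence at
least $|\G|/2>k$ members of $\G$ avoid all of them. One of these members is not in
$\Sol$ and can replace $F$.

Repeating this rule gives $m=2^{\Oh(h\log h)}$. Elements lying in fewer than
$\tau$ sets are never overloaded. After deleting them, $n\le\sigma m^\tau$.

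\smallskip\noindent\emph{Step 3: Solving the small instance.}
If $c<8\rho\tau$, then $k<8h^2$ and we try all selections. Otherwise put $q=4\rho$
and $\lambda=c/(8\rho)\ge\tau$, and note that $\lceil k/q\rceil\le c/2$. Call an
element \emph{heavy} for a family if its load is at least $\lambda$. By $(\ast)$,
a family of at most $c/2$ sets has at most $h$ heavy elements.

Number the sets and fix an optimal solution. The range of numbers can be cut into
$q$ intervals that split this solution into parts $\Sol_1,\dots,\Sol_q$ of size at
most $c/2$. Let $H$ now be the set of elements that are heavy for some part, so
that $|H|\le qh$. We guess the intervals, the set $H$, the size of each part, and
the load of each part on each element of $H$. The number of guesses is at most
\[
(m+1)^q\,(n+1)^{qh}\,(k+1)^{q(qh+1)}=2^{\Oh(h^4\log h)}.
\]
We keep only those guesses in which the sizes are at most $c/2$ and sum to $k$,
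and the total loads respect the capacities on $H$.

For $j=1,\dots,q$, we construct a family $\Sol'_j$. Let $Z_j$ be the set of the at
most $qh$ elements outside $H$ that are heavy for one of
$\Sol'_1,\dots,\Sol'_{j-1}$. Let $\Sol'_j$ be a cheapest subfamily of the $j$th
interval that has the guessed size, has the guessed loads on $H$, and has no heavy
element in $Z_j$. If there is none, abandon the guess. Dynamic programming with
$(k+1)^{2qh+1}$ states finds $\Sol'_j$.

Every element outside $H$ is heavy for at most one $\Sol'_j$. Its total load is
therefore at most $c/2+q\lambda=c$, and $\bigcup_j\Sol'_j$ respects all
capacities. For the correct guess, $\Sol_j$ is a candidate for $\Sol'_j$ whatever
the earlier choices were, because all its heavy elements lie in $H$. So this guess
yields an optimal solution.
\end{proof}

The lower bound $\tau$ on the capacities cannot be weakened for any $\tau\ge2$.
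Given a graph and $k\ge\tau$, create a set for each vertex. For each $\tau$
vertices that span at least one edge, put an element of capacity $\tau-1$ into
their sets. Any $\tau$ sets have at most one common element, and the solutions are
the independent sets of size $k$.

\begin{corollary}\label{cor:rho}
Let $\C$ be a monotone class.
\begin{enumerate}
\item[(a)] If $\C$ omits $\K$ and $\B^2$, then \scb on $\C$ is solvable in
$2^{\rho^{\Oh(1)}}N^{\Oh(1)}$ time. Otherwise it is W[1]-hard with respect to
$\rho$.
\item[(b)] With prices, the same holds for $\K$ and $\B^1$.
\item[(c)] Unless $\C$ is the class of all systems, the priced problem on $\C$ is
polynomial-time solvable for every fixed $\rho$.
\end{enumerate}
\end{corollary}
\begin{proof}
Clean the instance. For (a) and (b), choose $t$ such that $\C$ has neither of the
two patterns of order $t$. If $c\ge t$, apply Theorem~\ref{th:rho} with $\tau=t$
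and $\sigma=u$. If $c<t$, then $k\le\rho t$, and Theorem~\ref{th:fpt}
or~\ref{th:price} applies. Hardness carries over because $\rho\le k$.

For (c), some system with at most $t$ sets and at most $t$ elements is not in
$\C$, for some $t\ge1$. Then any $t$ sets of a system in $\C$ have fewer than $t$
common elements. Apply Theorem~\ref{th:rho} if $c\ge t$. Otherwise try all of the
at most $m^{\rho t}$ selections.
\end{proof}

The exception in (c) is needed, since ordinary \textsc{Set Cover} has $\rho\le2$.

\section*{Polynomial Kernels}

For the upper bounds, we refine a sunflower until only constantly many sets meet a
large share of its petals. This is in the spirit of the quasi-wideness arguments
used for sparse graphs~\cite{DK}.

\begin{theorem}\label{th:kernel}
Let $\C$ be a monotone class.
\begin{enumerate}
\item[(a)] If $\C$ omits $\K$ and $\B^1$, then \scb on $\C$ has a kernel of size
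polynomial in $k$.
\item[(b)] If $\C$ omits $\B^0$, then so does \scb with prices.
\end{enumerate}
In either case, if the condition fails, then there is no polynomial kernel unless
$\mathrm{NP}\subseteq\mathrm{coNP/poly}$.
\end{theorem}
\begin{proof}
Choose $t$ such that $\C$ has neither $\K_t$ nor $\B^1_t$, and in case (b) not
$\B^0_t$ either. In case (a), regard all prices as zero. Clean the instance and
assume that $1\le k\le m$. Put
\[
\delta=g(t),\qquad\beta=2^{2^\delta},\qquad L=(2k+t+u)(2k\beta)^\delta .
\]
We show how to solve the instance or delete a set whenever $m\ge g(L)$.

Find a sunflower $\G$ with $L$ members and core $T$. In case (a), accept if $T$ is
empty. We maintain a family $\D$, initially empty and always disjoint from $\G$,
whose members meet every petal of $\G$. The \emph{type} of $G\in\G$ is the
collection of those $\D'\subseteq\D$ for which $\D'\cup\{G\}$ respects the
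capacities on the petal of $G$. Repeat the following two steps.
\begin{enumerate}
\item Keep only the members of $\G$ that have a most frequent type.
\item If some set outside $\G\cup\D$ meets at least $|\G|/(2k)$ petals, add it to
$\D$ and keep only the members of $\G$ whose petals it meets. Otherwise stop.
\end{enumerate}
While $|\D|\le\delta$, there are at most $\beta$ types. So $|\G|\ge2k+t+u$
throughout the first $\delta$ rounds.

Suppose that $|\D|$ reaches $\delta$. By Lemma~\ref{lem:sun}, $\D$ contains a
sunflower $B_1,\dots,B_t$ whose core has fewer than $u$ elements. Choose
$A_1,\dots,A_t\in\G$ whose petals avoid that core, and choose $e_{ab}\in B_b$ in
the petal of $A_a$. Then $e_{ab}$ also lies in the petal of $B_b$, so these
elements are distinct and lie outside $T$. This gives $\B^0_t$, and it gives
$\B^1_t$ if $T\ne\emptyset$. In both cases we have a contradiction, so the process
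stops within $\delta$ rounds.

Delete a most expensive $F\in\G$. To see that this is safe, let $\Sol$ be a
solution containing $F$. Say that a member of $\Sol\setminus\D$ \emph{blocks}
$G\in\G$ if it equals $G$ or meets its petal. A member of $\G$ blocks only itself,
and any other set in $\Sol\setminus\D$ blocks fewer than $|\G|/(2k)$ members. As
$|\G|\ge2k$, some $G\in\G$ is not blocked. The family $(\Sol\cap\D)\cup\{F\}$
respects the capacities on the petal of $F$. Since $F$ and $G$ have the same type,
$(\Sol\cap\D)\cup\{G\}$ respects them on the petal of $G$. No other set of $\Sol$
meets that petal. Replacing $F$ by $G$ raises no load outside the petal of $G$, so
it yields a solution that is no more expensive.

We end with $m<g(L)=(2k)^{\Oh(1)}$. Among elements lying in exactly the same sets,
keep one of smallest capacity, and cap all capacities at $k$. At most
$(m+1)^{t-1}+um^t$ elements remain. Finally, apply the algorithm of Frank and
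Tardos~\cite{FT} to the vector consisting of the prices and $P$. In polynomial
time, it returns an integer vector of encoding length polynomial in $m$ and
$\log(k+2)$ whose inner product with each integer vector of $\ell_1$-norm at most
$k+1$ has the same sign as before. This preserves the solutions and completes the
kernel.

For the lower bounds, we give cross-compositions~\cite{BJK}. It suffices to
express, in polynomial time, the disjunction of $z$ equally sized instances of an
NP-hard problem by one instance whose parameter is polynomial in their size and in
$\log z$. If $\C$ does not omit $\K$, take the conflict instance of the join of $z$
instances of \textsc{Independent Set} with the same $k$.

For the remaining cases, we add an instance selector to the known reduction from
\textsc{Clique} to finding small Hall violators~\cite{GKOSS}. Let
$\Lambda_1,\dots,\Lambda_z$ be graphs on a common vertex set $V$, in which we seek
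a clique of size $q$, where $2\le q\le|V|$. Put $\ell=\lceil\log_2z\rceil+1$ and
choose distinct $\ell$-subsets $Y_1,\dots,Y_z$ of $[2\ell]$. Let
\[
y=(q+1)\ell,\qquad W=y+q+1,\qquad J=W\tbinom q2,\qquad f=J-y-q\ge1 .
\]
Build a bipartite graph with sides $A$ and $B=V\cup([2\ell]\times[q+1])$. The side
$A$ has $W$ copies of each edge of each $\Lambda_i$. Such a copy is adjacent to the
two endpoints of the edge and to all of $Y_i\times[q+1]$. Take the conflict
instance of this graph with $k=|B|+f$, and allow at most $J$ sets from $A$. In case
(a), this is enforced by a hub of capacity $J$, which gives a subsystem of some
$\B^1_t$. In case (b), it is enforced by price one on $A$, price zero on $B$, and
$P=J$, which gives a subsystem of some $\B^0_t$.

A solution exists if and only if some $X\subseteq A$ with $|X|\le J$ has at most
$|X|-f$ neighbors. The $J$ copies of the edges of a $q$-clique in one $\Lambda_i$
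form such a set. Conversely, such an $X$ is nonempty and has at most $y+q$
neighbors. Copies from two different graphs already have at least $y+q+1$
neighbors. So $X$ comes from a single $\Lambda_i$, and its edges span at most $q$
vertices. Moreover,
\[
|X|\ge f+y=J-q>W\bigl(\tbinom q2-1\bigr),
\]
so $X$ includes copies of $\binom q2$ distinct edges. These form a $q$-clique. As
$k$ is polynomial in $|V|+\log z$, the proof is complete.
\end{proof}

\section*{Application: Bribery in Group Identification}

In group identification, each agent in a set $A$ qualifies or disqualifies each
agent, including itself. A consent rule~\cite{SS} has two positive quotas with
$q^++q^-\le|A|+2$. An agent that qualifies itself is \emph{socially qualified} if
at least $q^+$ agents qualify it. An agent that disqualifies itself is socially
qualified if fewer than $q^-$ agents disqualify it. Erd\'elyi, Reger, and
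Yang~\cite{ERY} introduced the following problem.
\decprob{Constructive Agent Bribery}{Agents $A$ with their opinions, quotas $q^+$
and $q^-$, targets $A^+\subseteq A$, and a budget $\ell\le|A|$.}{Can all targets
be made socially qualified by changing the opinions of at most $\ell$ agents?}
Let $Q_b$ be the set of targets that agent $b$ qualifies. Boehmer et
al.~\cite{BBKL} prove fixed-parameter tractability in
$\ell+q^++q^-+\max_b|Q_b|$. Using their branching step and their translation to
covering, we can drop $q^+$ and replace the size bound by the condition of
Theorem~\ref{th:fpt}.

\begin{theorem}
Let $\C$ be a monotone class omitting $\K$ and $\B^2$, and consider instances with
$(Q_b)_{b\in A}\in\C$. Then \textsc{Constructive Agent Bribery} is fixed-parameter
tractable in $\ell+q^-$. If, moreover, every target qualifies itself and lacks at
most $(1-\varepsilon)\ell$ qualifications, where $0<\varepsilon<1$, then it is
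solvable in $2^{\mathrm{poly}(1/\varepsilon)}N^{\Oh(1)}$ time, for all $\ell$ and
all quotas.
\end{theorem}
\begin{proof}
Consent rules are monotone, so we may let every bribed agent qualify everyone.
Suppose that some target $a$ disqualifies itself and is not socially qualified.
Then one of the agents disqualifying $a$ has to be bribed. If there are at least
$\ell+q^-$ of them, then $a$ itself has to be bribed. Otherwise we branch over
them. Repeating this gives at most $(\ell+q^-)^\ell$ branches.

At the end of a branch, let $k$ be the remaining budget. Each target $a$ that is
not yet socially qualified now qualifies itself and lacks some number $d_a$ of
qualifications. We reject if $d_a>k$. Bribing a further agent $b$ supplies a
qualification exactly if $a\notin Q_b$. What remains is therefore \scb on a
subsystem of $(Q_b)_{b\in A}$ with capacities $k-d_a$, and Theorem~\ref{th:fpt}
applies. Under the additional assumption, no branching takes place and all
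capacities are at least $\varepsilon k$. The second claim then follows from
Corollary~\ref{cor:rho}(a).
\end{proof}

\end{document}
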